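\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\T}{\boldsymbol{T}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\Cm}{C_{\mathrm{mac}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Ice-Wine Problem with a Prescribed Coefficient: A Sharp Threshold and the Sum Capacity at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
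We study the two-user Gaussian Multiple-Access Channel (MAC) whose receiver must recover the real combination $\X_1+\beta\X_2$ of the codewords, for a prescribed $\beta\neq0$. Ghasemi-Goojani and Behroozi, and Zhu and Gastpar, gave lattice schemes for this task. We prove an outer bound that holds for all codes. It shows that rates outside the ordinary MAC capacity region are achievable at some pair of powers if and only if $\frac12<\beta<2$. For $\frac12<\beta<1$, the sum capacity exceeds that of the MAC by at most $\log\frac{1}{2(1-\beta)}$, and a two-layer scheme approaches this constant as both powers grow. More generally, when both SNRs are at least $P\geq16$, we determine the sum capacity for every $\beta$ to within $2/\sqrt{P}$ nats. When both SNRs are large and $\beta$ lies in an explicit window around one, we determine it exactly, and a single lattice layer is optimal. That window is asymptotically the largest in which a single layer at full power can be optimal.
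\end{abstract}

\section{Introduction}

Lattice codes achieve the capacity of the Gaussian channel \cite{EZ}, and they also let a receiver decode a combination of codewords that it cannot decode separately \cite{NG,Wilson}. Consider the Gaussian MAC
\begin{equation}
\Y=\X_1+\X_2+\Z,\label{eq:ch}
\end{equation}
with unit noise variance and powers $P_1,P_2$. A receiver that decodes both messages is limited to the sum rate
\[
\Cm=\tfrac12\log(1+P_1+P_2).
\]
In the Ice-Wine problem the receiver wants only one combination of the codewords,
\[
\T=\X_1+\beta\X_2 .
\]
A channel with gains $h_1,h_2$ and target coefficients $c_1,c_2$, all nonzero, reduces to this form with $\beta=c_2h_1/(c_1h_2)$. Thus $\beta$ measures the mismatch between the channel and the desired combination.

For $\beta=1$ and $P_1=P_2=S$, each user can send at rate $\frac12\log(\frac12+S)$ \cite{NG,Wilson}. Unequal powers are treated in \cite{Nam}. Ghasemi-Goojani and Behroozi \cite{GB} scaled one of the two lattices and obtained, for each $\beta\in(0,1]$, the rates
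\begin{equation}
R_1=\frac12\log\frac{S}{(1-\beta)^2S+\beta^2},\qquad R_2=R_1+\log\beta .\label{eq:GB}
\end{equation}
Their result is stated modulo the shaping lattice, but the same lattice decoder, applied before the modulo reduction, returns $\T$ itself. At $\beta=S/(1+S)$, user 1 reaches its single-user capacity. Zhu and Gastpar \cite{ZG} also optimized the scaling at the receiver, which gives rates at least as large as (\ref{eq:GB}). For fixed $\beta\neq1$, both schemes, run at equal full powers, have bounded rates as $S\to\infty$, so they eventually lose to joint decoding.

Less is known about converses. Zhu, Lim and Gastpar \cite{ZLG} call a computation code \emph{good} if its sum rate exceeds $\Cm$, and they show that a good code for the sum cannot also serve for multiple access. There are also converses for particular random ensembles \cite{SLK}, and for the lattice implementation of compute-and-forward \cite{NW}. For arbitrary codes and a prescribed $\beta$, we know of no published outer bound beyond the single-user bounds $R_i\leq\frac12\log(1+P_i)$.

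This paper asks how far (\ref{eq:GB}) can be improved for each given coefficient. Exchanging the users replaces $\beta$ by $1/\beta$, so we assume $0<|\beta|\leq1$ throughout. Write $C_\beta$ for the sum capacity. Our results are as follows.
\begin{itemize}
\item For $\beta\leq\frac12$, the capacity region is that of the MAC at all powers.
\item For $\frac12<\beta<1$, all codes at all powers obey
\[
C_\beta\leq\Cm+\log\frac{1}{2(1-\beta)},
\]
and the gap tends to zero as both powers grow.
\item For $\frac12<\beta\leq1$ and $P=\min(P_1,P_2)\geq16$, a refined form of this bound is within $2/\sqrt P$ of $C_\beta$, uniformly in $\beta$.
\item At high SNR, in a window $1-\beta=O(P^{-1/2})$ specified in Theorem~\ref{thm:exact}, the rates of \cite{ZG} achieve $C_\beta$ exactly.
\end{itemize}
The outer bounds concern recovery of the real vector $\T$. They make no claim about a receiver that is free to choose another function of the messages, including a reduction of $\T$ modulo a lattice.

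The main contribution is the converse. Its starting point is the observation in \cite{GB} that one particular coefficient costs user 1 nothing. We add noise to the output until the prescribed $\beta$ becomes that coefficient. Adding noise to create a Gaussian conditional independence is an idea of Ozarow \cite{Oz}. We then use the I-MMSE relation \cite{GSV} and the single-crossing property \cite{GWSV}, which were applied to codes in \cite{BS}. The inner bound superposes Gaussian codebooks on the lattice codes of \cite{ZG}. Superposition in compute-and-forward goes back to \cite{NG}.

Section~\ref{sec:pre} collects the tools. Sections~\ref{sec:in} and~\ref{sec:out} give the scheme and the outer bound. Section~\ref{sec:cap} derives the capacity results, and Section~\ref{sec:con} concludes.

\section{Lattice Codes and Gaussian Estimation}\label{sec:pre}

Logarithms are natural unless bits are mentioned.

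\begin{defn}
A code of length $n$ and rates $(R_1,R_2)$ has two independent uniform messages, taking $e^{nR_1}$ and $e^{nR_2}$ values. Encoder $i$ maps its message one-to-one to $\X_i\in\mathbb{R}^n$, with $\E\|\X_i\|^2\leq nP_i$. The decoder estimates $\T$ from $\Y$. All three may use common randomness, such as dithers, that is independent of the messages and the noise. The capacity region is the closure of the set of rate pairs for which $\Pr\{\hat{\T}\neq\T\}\to0$, and $C_\beta$ is its largest sum rate.
\end{defn}

In the converses, every entropy and every estimate is conditioned on the common randomness, which we omit from the notation. Subtracting conditional means, we may assume $\E\langle\X_1,\X_2\rangle=0$. Fano's inequality gives $H(\T|\Y)=o(n)$. The letter $\G$, with or without a subscript, denotes a fresh standard Gaussian vector. We set
\begin{equation}
\theta=\frac{1-\beta}{\beta},\quad a=P_1,\quad b=\beta^2P_2,\quad q=\frac{ab}{a+b}.\label{eq:par}
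\end{equation}

For achievability we use two known results. Let $0<\beta\leq1$. For powers $p_1,p_2>0$, define
\begin{gather}
N=\frac{p_1+\beta^2p_2+(1-\beta)^2p_1p_2}{1+p_1+p_2},\label{eq:N}\\
r_1=\frac12\log\frac{p_1}{N},\qquad r_2=\frac12\log\frac{\beta^2p_2}{N}.\label{eq:r}
\end{gather}

\textit{Scaled lattice codes} \cite[Thm.~1 and Rem.~2]{ZG}: There are dithered nested lattice codes, with codewords $\V_i$ of power $p_i$ and rates approaching $r_i^+=\max(r_i,0)$, such that $\V_1+\beta\V_2$ is reliably recovered from $\V_1+\V_2+\Z$. The $\V_i$ are independent and uniform over the Voronoi regions of lattices that are good for quantization. Consequently
\begin{equation}
\|\V_1+\V_2+\Z\|^2\leq n(1+p_1+p_2+o(1))\label{eq:norm}
\end{equation}
with probability tending to one \cite{OE}.

\textit{Nearest-neighbor decoding} \cite{Lap}: Independent Gaussian codebooks achieve the Gaussian MAC region for noise variance $\sigma^2$ under any additive noise that is independent of them and has squared norm at most $n(\sigma^2+o(1))$ with probability tending to one.

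For the converses we use the following form of the single-crossing property.

\begin{lem}\label{lem:mmse}
Let $\X$ be a finite-valued random vector in $\mathbb{R}^n$ and let $\Omega$ be side information. Put
\begin{align*}
F(\gamma)&=\tfrac1nI(\X;\sqrt\gamma\X+\G\,|\,\Omega),\\
m(\gamma)&=\tfrac1n\,\mathrm{mmse}(\X\,|\,\sqrt\gamma\X+\G,\Omega),
\end{align*}
and suppose that $m(0)\leq p$, where $p>0$. Then:

(i) $2F'(\gamma)=m(\gamma)=\dfrac{v(\gamma)}{1+\gamma v(\gamma)}$ for a nonincreasing function $v$ with values in $[0,p]$.

(ii) The deficit $d(\gamma)=\frac12\log(1+\gamma p)-F(\gamma)$ is nonnegative and nondecreasing. So is $d(\gamma)/\rho(\gamma)$, where $\rho(\gamma)=\gamma p/(1+\gamma p)$.
\end{lem}

\begin{IEEEproof}
The identity $2F'=m$ is from \cite{GSV}. If $K$ is the posterior covariance matrix, then $m'=-\frac1n\E\,\mathrm{tr}K^2$ \cite{GWSV,PP}. Jensen's inequality gives $m'\leq-m^2$. Hence $1/v:=1/m-\gamma$ is nondecreasing, with $v=0$ if $m$ vanishes. This proves (i).

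The derivative of $d$ with respect to $\rho$ is
\[
\frac{p-v(\gamma)}{2p}\cdot\frac{1+\gamma p}{1+\gamma v(\gamma)},
\]
which is nonnegative and nondecreasing in $\gamma$. So $d$ is a nondecreasing convex function of $\rho$ that vanishes at zero. This proves (ii).
\end{IEEEproof}

We also need Lieb's form of the entropy power inequality \cite{Lieb}. For independent $\boldsymbol S_1,\boldsymbol S_2$ and $0<\lambda<1$,
\begin{equation}
h(\boldsymbol S_1+\boldsymbol S_2)\geq(1-\lambda)\,h\Big(\frac{\boldsymbol S_1}{\sqrt{1-\lambda}}\Big)+\lambda\, h\Big(\frac{\boldsymbol S_2}{\sqrt\lambda}\Big).\label{eq:epi}
\end{equation}

\section{The Proposed Scheme}\label{sec:in}

When $\beta\neq1$, part of the lattice signal acts as noise, and this part grows with the power. We therefore limit the power of the lattice layer and spend the rest on a layer that is decoded outright. Fix $0<\beta\leq1$ and $0<p_i\leq P_i$.

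\textit{Encoding}: User $i$ splits its message in two and sends $\X_i=\U_i+\V_i$. Here $\V_i$ is a scaled lattice codeword of power $p_i$, and $\U_i$ comes from a Gaussian codebook of power $P_i-p_i$ and rate $u_i$. If $p_i=P_i$, we take $\U_i=\boldsymbol 0$ and $u_i=0$. The Gaussian codebooks are part of the common randomness, and the encoders are almost surely one-to-one.

\textit{Decoding}: The receiver first decodes $\U_1$ and $\U_2$, treating $\V_1+\V_2+\Z$ as noise. By (\ref{eq:norm}), this succeeds at rates approaching any pair with
\begin{equation}
\begin{aligned}
u_i&\leq\frac12\log\Big(1+\frac{P_i-p_i}{1+p_1+p_2}\Big)\quad(i=1,2),\\
u_1+u_2&\leq\frac12\log\frac{1+P_1+P_2}{1+p_1+p_2}.
\end{aligned}\label{eq:top}
\end{equation}
It then subtracts $\U_1+\U_2$, recovers $\V_1+\beta\V_2$, and adds $\U_1+\beta\U_2$ to obtain $\T$.

To compute the sum rate, put $w=\beta^2p_1p_2/(p_1+\beta^2p_2)$. Then (\ref{eq:N}) reads
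\begin{equation}
N=\frac{(p_1+\beta^2p_2)(1+\theta^2w)}{1+p_1+p_2}.\label{eq:N2}
\end{equation}
Hence $r_1+r_2=\frac12\log(1+p_1+p_2)+\Delta(p_1,p_2)$, where
\begin{equation}
\Delta(p_1,p_2)=\frac12\log\left(\frac{w}{(1+\theta^2w)^2}\cdot\frac{1+p_1+p_2}{p_1+\beta^2p_2}\right).\label{eq:Delta}
\end{equation}
Adding the largest value of $u_1+u_2$ gives the following result.

\begin{thm}\label{thm:in}
Let $0<\beta\leq1$ and $0<p_i\leq P_i$. For every nonnegative pair $(u_1,u_2)$ satisfying (\ref{eq:top}), the pair $(r_1^++u_1,r_2^++u_2)$ lies in the capacity region. In particular,
\[
C_\beta\geq\Cm+\Delta(p_1,p_2).
\]
\end{thm}

\begin{rem}\label{rem:strict}
If $\theta^2q\geq1$, two layers give a sum rate strictly above the value of $r_1+r_2$ at full power. To see this, take $p_2=P_2$ and differentiate (\ref{eq:Delta}) in $p_1$ at $p_1=P_1$, where $w=q$. The first factor inside the logarithm has a nonpositive derivative, and the second has a negative one. So a slightly smaller $p_1$ increases $\Delta$.
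\end{rem}

\begin{rem}\label{rem:closed}
Take $p_2=P_2$ and
\[
p_1=\frac{\beta^2P_2(1+P_2)}{(1+(1-\beta)P_2)^2-\beta^2P_2}.
\]
Whenever this number lies in $(0,P_1]$, substitution in (\ref{eq:Delta}) gives
\[
C_\beta\geq\Cm+\log\frac{1+P_2}{2(1+(1-\beta)P_2)}.
\]
\end{rem}

\section{The Outer Bound}\label{sec:out}

Let $\X_1,\X_2$ be any independent finite-valued inputs that meet the power constraints, and write $\X=(\X_1,\X_2)$. Given $\T$, each input determines the other. Moreover,
\begin{equation}
\Y-\T/\beta=-\theta\X_1+\Z,\label{eq:resid}
\end{equation}
so given $\T$ the output is an observation of $\X_1$ at SNR $\theta^2$. From now on let
\begin{equation}
F(\gamma)=\tfrac1nI(\X_1;\sqrt\gamma\X_1+\G\,|\,\T).\label{eq:F}
\end{equation}
The estimate $\frac{a}{a+b}\T$ of $\X_1$ has mean squared error at most $nq$, so Lemma~\ref{lem:mmse} applies to $F$ with $p=q$. By (\ref{eq:resid}),
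\begin{align}
H(\X|\Y)&=H(\T|\Y)+H(\X_1|\T,\Y)\nonumber\\
&=H(\T|\Y)+H(\X_1|\T)-nF(\theta^2).\label{eq:o1}
\end{align}

To bound $H(\X_1|\T)$, fix $s\geq1$ and form the noisier output $\Y_s=\Y+\sqrt{s-1}\,\G$. Then
\begin{align}
H(\X_1|\T)-nF(1/s)&=H(\X_1|\Y_s-\X_2,\T)\nonumber\\
&\leq H(\X_1|\Y_s-\X_2)\nonumber\\
&=H(\T|\Y_s,\X_2)\label{eq:o2}\\
&\leq H(\T|\Y_s)\label{eq:o3}\\
&=H(\T|\Y)+I(\T;\Y|\Y_s),\label{eq:o4}
\end{align}
where (\ref{eq:o2}) uses the independence of the two users. By the chain rule and (\ref{eq:resid}),
\begin{align}
I(\T;\Y|\Y_s)&=I(\X;\Y|\Y_s)-I(\X;\Y|\Y_s,\T)\nonumber\\
&\leq\tfrac n2\log s-n\big[F(\theta^2)-F(\theta^2/s)\big].\label{eq:o5}
\end{align}
Here we used $I(\X;\Y|\Y_s)=h(\Y)-h(\Y_s)+\frac n2\log s$ and $h(\Y_s)\geq h(\Y)$. Combining (\ref{eq:o1}), (\ref{eq:o4}) and (\ref{eq:o5}) yields
\begin{multline}
\tfrac1n\big[H(\X|\Y)-2H(\T|\Y)\big]\\
\leq F(1/s)+F(\theta^2/s)-2F(\theta^2)+\tfrac12\log s.\label{eq:key}
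\end{multline}

If $\beta\leq\frac12$, then $\theta^2\geq1$, and the right side of (\ref{eq:key}) is nonpositive at $s=1$.

Now let $\frac12<\beta\leq1$, so that $0\leq\theta<1$. We read $1/0$ as $\infty$. Let $v=v(\theta^2)\in[0,q]$ be as in Lemma~\ref{lem:mmse}(i). Then $2F'(\gamma)$ is at most $v/(1+\gamma v)$ for $\gamma\geq\theta^2$, and at least $v/(1+\gamma v)$ for $\gamma\leq\theta^2$. For $1\leq s\leq\theta^{-2}$, integration gives
\begin{align*}
F(1/s)-F(\theta^2)&\leq\frac12\log\frac{1+v/s}{1+\theta^2v},\\
F(\theta^2)-F(\theta^2/s)&\geq\frac12\log\frac{1+\theta^2v}{1+\theta^2v/s}.
\end{align*}
So the right side of (\ref{eq:key}) is at most
\begin{equation}
\frac12\log\frac{(s+v)(s+\theta^2v)}{s(1+\theta^2v)^2}.\label{eq:sv}
\end{equation}
Since $v$ does not depend on $s$, we may choose $s$ to suit $v$. Define
\begin{equation}
\Psi(v)=\begin{cases}
\dfrac{1+v}{1+\theta^2v}, & v\leq\theta^{-1},\\[2.2ex]
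\dfrac{v}{\beta^2(1+\theta^2v)^2}, & \theta^{-1}\leq v\leq\theta^{-2},\\[2.2ex]
\dfrac{1}{4(1-\beta)^2}, & v\geq\theta^{-2}.
\end{cases}\label{eq:Psi}
\end{equation}
In the first range take $s=1$, and in the second take $s=\theta v$. Because $1+\theta=1/\beta$, (\ref{eq:sv}) then equals $\frac12\log\Psi(v)$. In the third range take $s=1/\theta$. With $z=\theta^2v$, the fraction in (\ref{eq:sv}) becomes
\[
\frac{(\theta+z)(1+\theta z)}{\theta^2(1+z)^2}\leq\frac{(1+\theta)^2}{4\theta^2}=\frac{1}{4(1-\beta)^2},
\]
by the inequality of arithmetic and geometric means. The function $\Psi$ is continuous and nondecreasing, so $\Psi(v)\leq\Psi(q)$.

Finally, any code satisfies
\[
n(R_1+R_2)=I(\X;\Y)+H(\X|\Y)\leq n\Cm+H(\X|\Y).
\]
It also satisfies $nR_1\leq I(\X_1;\Y|\X_2)+H(\T|\Y)$, and the same with the users exchanged. Since $H(\T|\Y)=o(n)$, and since decoding both messages achieves the MAC region, we obtain the following theorem.

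\begin{thm}\label{thm:out}
Let $P_1,P_2>0$ be arbitrary.

(i) If $-1\leq\beta\leq\frac12$ and $\beta\neq0$, the capacity region equals the capacity region of the Gaussian MAC.

(ii) If $\frac12<\beta\leq1$, then
\begin{equation}
C_\beta\leq\Cm+\tfrac12\log\Psi(q).\label{eq:outer}
\end{equation}
In particular, $C_\beta\leq\Cm+\log\frac{1}{2(1-\beta)}$ for $\frac12<\beta<1$.
\end{thm}

\begin{rem}
The third range needs no power constraint. Thus, for $\frac12<\beta<1$ and any independent finite-valued $\X_1,\X_2\in\mathbb{R}^n$,
\begin{multline*}
H(\X_1,\X_2|\Y)\\
\leq2H(\X_1+\beta\X_2|\Y)+n\log\frac{1}{2(1-\beta)}.
\end{multline*}
By Corollary~\ref{cor:thr} below, the additive constant cannot be reduced.
\end{rem}

\begin{rem}
Step (\ref{eq:o3}) discards $I(\T;\X_2|\Y_s)$. For Gaussian inputs of powers $p_1,p_2$, this quantity vanishes exactly when $\beta=p_1/(p_1+s)$, that is, when $s=\theta p_1$. At $s=1$ this is the coefficient at which \cite{GB} gives user 1 its full rate. This explains the choice of $s$ above.
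\end{rem}

\section{The Sum Capacity}\label{sec:cap}

We first show that the two bounds meet at high SNR, uniformly in the coefficient.

\begin{thm}\label{thm:gap}
Let $\frac12<\beta\leq1$ and $P=\min(P_1,P_2)\geq16$. Then
\[
0\leq\Cm+\tfrac12\log\Psi(q)-C_\beta\leq\frac{2}{\sqrt P}.
\]
\end{thm}

\begin{IEEEproof}
The first inequality is (\ref{eq:outer}). For the second, apply Theorem~\ref{thm:in} with $p_2=P_2$ and with $p_1\leq P_1$ chosen so that $w=\min(q,\theta^{-2})$. The second factor in (\ref{eq:Delta}) is $\Gamma=(1+p_1+P_2)/(p_1+b)\geq1$.

If $q\leq\theta^{-1}$, then $w=q$ and $\theta^2q\leq1/q$. The gap is at most
\[
\tfrac12\log\big[(1+1/q)(1+\theta^2q)\big]\leq\frac1q\leq\frac5P\leq\frac{2}{\sqrt P}.
\]

If $q>\theta^{-1}$, then $\Psi(q)=w/(\beta^2(1+\theta^2w)^2)$, so the gap is at most $-\frac12\log(\beta^2\Gamma)$. Using $p_1/(p_1+b)=w/b$, $\theta\sqrt w\leq1$ and $w\leq b$, we get
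\[
\beta^2\Gamma\geq\frac{\beta^2p_1+b}{p_1+b}=1-\frac{(1+\beta)\beta\theta w}{b}\geq1-\frac{2}{\sqrt{P_2}}.
\]
The claim follows because $-\frac12\log(1-x)\leq x$ for $0\leq x\leq\frac12$.
\end{IEEEproof}

Since $q\to\infty$ as $P\to\infty$, Theorems~\ref{thm:out} and~\ref{thm:gap}, together with the exchange of users, give the threshold.

\begin{cor}\label{cor:thr}
For fixed $\frac12<\beta<1$,
\[
\lim_{\min(P_1,P_2)\to\infty}\,(C_\beta-\Cm)=\log\frac{1}{2(1-\beta)}.
\]
Among all real $\beta\neq0$, the capacity region is larger than the MAC region for some powers if and only if $\frac12<\beta<2$.
\end{cor}

For equal powers, the bound describes the whole region away from the axes.

\begin{cor}
Fix $\frac12<\beta<1$ and $\delta>0$. There is an $R_0=R_0(\beta,\delta)$ such that, whenever $P_1=P_2$, every pair with $\min(R_1,R_2)\geq R_0$ and
\[
R_1+R_2\leq\Cm+\log\frac{1}{2(1-\beta)}-\delta
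\]
lies in the capacity region.
\end{cor}

\begin{IEEEproof}
Take $p_1=\theta^{-2}$. As $p_2\to\infty$, $\Delta(p_1,p_2)\to\log\frac{1}{2(1-\beta)}$, so we can fix $p_2$ for which $\Delta$ is at least this limit minus $\delta$. Choose $R_0\geq\max_ir_i^++\frac12\log2$, and large enough that the hypothesis forces $P_1\geq\max_ip_i$. Put $u_i=R_i-r_i^+$. The sum constraint in (\ref{eq:top}) holds by hypothesis. Since $P_1=P_2$ and each $u_i\geq\frac12\log2$, it implies the two individual constraints.
\end{IEEEproof}

We now remove the gap when $\beta$ is close to one. By Remark~\ref{rem:strict}, a single layer at full power cannot be optimal if $\theta^2q\geq1$. The next theorem shows that it is optimal almost up to that point.

\begin{thm}\label{thm:exact}
Let $0<\beta\leq1$ and suppose that
\begin{equation}
\theta^2q\leq1-\frac{42}{\sqrt q}.\label{eq:cond}
\end{equation}
Then
\begin{equation}
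C_\beta=\log\frac{\beta\sqrt{P_1P_2}\,(1+P_1+P_2)}{P_1+\beta^2P_2+(1-\beta)^2P_1P_2}.\label{eq:exact}
\end{equation}
\end{thm}

\begin{IEEEproof}
Let $N,r_1,r_2$ be given by (\ref{eq:N}) and (\ref{eq:r}) with $p_i=P_i$. The right side of (\ref{eq:exact}) is $r_1+r_2$, so only the converse is needed. We derive three bounds whose error terms cancel in a suitable combination.

\textit{Setup}: Write $\A=\X_1$ and $\B=\beta\X_2$, so that $\T=\A+\B$. Let $d$ be the deficit of (\ref{eq:F}) with $p=q$. Let $d_A$ and $d_B$ be the deficits of $\A$ and $\B$ without side information, with $p=a$ and $p=b$.

The \emph{Gaussian model} replaces $\A,\B$ by independent white Gaussian vectors of variances $a,b$. The \emph{Gaussian value} of an information quantity is its value in that model. Below, $\U$ is always a linear combination of $\A$ and $\B$ plus white noise that is jointly Gaussian with $\Z$ and independent of the inputs. We use two facts.
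\begin{itemize}
\item[(a)] $h(\Y)$, $h(\Y|\U)$ and $I(\B;\U|\A)$ are at most their Gaussian values. This follows from the power constraints and the maximum-entropy bound. For $h(\Y|\U)$, first subtract from $\Y$ the linear estimate that is optimal in the Gaussian model.
\item[(b)] Given $\T$, each of $\Y$, $\U$ and $(\Y,\U)$ has as a sufficient statistic one Gaussian observation of $\A$, at some SNR $\gamma$. Its conditional entropy given $\T$ therefore equals its Gaussian value minus $nd(\gamma)$.
\end{itemize}
For every such $\U$,
\begin{align}
nR_2&=I(\B;\U|\A)+H(\T|\U,\A)\nonumber\\
&\leq I(\B;\U|\A)+H(\T|\U).\label{eq:start}
\end{align}

Put $\eta=q^{-1/2}$ and $\nu=q^{1/2}$. Condition (\ref{eq:cond}) gives $\eta\leq1/42$ and $\theta\leq\eta$. Also $a,b\geq q$. Let $\Pi=1+P_1+P_2$ and $k=(P_1+\beta P_2)/\Pi$. In the Gaussian model, $k\Y$ is the best estimate of $\T$, and the error
\[
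\T-k\Y=(1-k)\A+(1-k/\beta)\B-k\Z
\]
has variance $N$. We have $N\leq2$ by (\ref{eq:N2}), and
\begin{gather*}
0\leq1-k=\frac{1+(1-\beta)P_2}{\Pi}\leq\eta+\eta^2,\\
\Big|1-\frac k\beta\Big|=\frac{|1-\theta P_1|}{\Pi}\leq\eta.
\end{gather*}
Finally, set
\[
g=\eta(1-\eta),\qquad\gamma_1=(1-16\eta)/q.
\]

\textit{Step 1}: Take $\U=\A+(1-\nu/b)\B-\W$, where each coordinate of $\W$ has variance $\nu(1-\nu/b)$ and has covariance
\[
\omega=\frac{(1-k/\beta)\nu-N}{k}
\]
with the corresponding coordinate of $\Z$. The estimates above give $|\omega|\leq3.2$. Hence
\begin{equation}
\nu(1-\nu/b)-\omega^2\geq\nu-11.24\geq0.7\nu,\label{eq:pos}
\end{equation}
so such a $\W$ exists.

In the Gaussian model, $\T-\U=(\nu/b)\B+\W$ has variance $\nu$ and is uncorrelated with $\A$ and with $\U$. The error $\T-k\Y$ is also uncorrelated with $\U$. Indeed, its covariance with $\T$ is $N$, and its covariance with $\T-\U$ is $(1-k/\beta)\nu-k\omega=N$. Thus the Gaussian values of $I(\B;\U|\A)$ and $I(\T;\Y|\U)$ are $\frac n2\log(b/\nu)$ and $\frac n2\log(\nu/N)$. They add up to $nr_2$.

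Return to the code. Given $\A$, the vector $\U$ observes $\B$ at SNR $1/\nu-1/b\geq g$. Therefore
\[
I(\B;\U|\A)\leq\tfrac n2\log(b/\nu)-nd_B(g).
\]
Given $\T$, the pair $(\Y,\U)$ is equivalent to
\[
\big(-\theta\A+\Z,\ (\nu/b)\A-\W\big).
\]
By (\ref{eq:pos}) and (\ref{eq:cond}), its SNR is
\begin{equation}
\theta^2+\frac{(\nu/b-\omega\theta)^2}{\nu(1-\nu/b)-\omega^2}\leq\theta^2+\frac{(4.2\eta)^2}{0.7\nu}\leq\gamma_1.\label{eq:snr}
\end{equation}
Now $I(\T;\Y|\U)=h(\Y|\U)+h(\U|\T)-h(\Y,\U|\T)$. By (a), (b) and Lemma~\ref{lem:mmse}(ii),
\[
I(\T;\Y|\U)\leq\tfrac n2\log(\nu/N)+nd(\gamma_1).
\]
Since $H(\T|\U)\leq I(\T;\Y|\U)+H(\T|\Y)$, (\ref{eq:start}) gives
\begin{equation}
R_2\leq r_2-d_B(g)+d(\gamma_1)+o(1).\label{eq:B}
\end{equation}

\textit{Step 2}: Exchange the roles of $\A$ and $\B$. Take $\U=(1-\nu/a)\A+\B-\W$, where $\W$ has variance $\nu(1-\nu/a)$ and covariance $\omega=((1-k)\nu-N)/k$ with $\Z$. Again $|\omega|\leq3.2$, and (\ref{eq:pos}) holds with $a$ in place of $b$. Given $\T$, the SNR of $(\Y,\U)$ is
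\[
\theta^2+\frac{(\nu/a+\omega\theta)^2}{\nu(1-\nu/a)-\omega^2}\leq\gamma_1,
\]
as in (\ref{eq:snr}). The argument of Step 1 gives
\begin{equation}
R_1\leq r_1-d_A(g)+d(\gamma_1)+o(1).\label{eq:A}
\end{equation}

\textit{Step 3}: We need one more bound, in which $d$ enters with a negative sign. Let $\mu=4\nu<b$ and $\sigma^2=\frac\mu2(1-\mu/b)$, and take
\[
\U=(\A+\sigma\G_1)+\big((\mu/b)\B+\sigma\G_2\big).
\]
Since $H(\T|\U)=I(\T;\Y)-I(\T;\U)+H(\T|\Y)$, (\ref{eq:start}) gives
\begin{equation}
nR_2\leq I(\B;\U|\A)+I(\T;\Y)-I(\T;\U)+o(n).\label{eq:three}
\end{equation}
In the Gaussian model, $\T-\U$ has variance $b-\mu$ and is uncorrelated with $\A$ and with $\U$. So the Gaussian value of the three terms is
\[
\frac n2\Big[\log\frac{b}{b-\mu}+\log\frac{a+b}{N}-\log\frac{a+b}{b-\mu}\Big]=nr_2.
\]

For the code, the first term in (\ref{eq:three}) is at most its Gaussian value, by (a). The second exceeds its Gaussian value by at most $nd(\theta^2)\leq nd(\gamma_1)$, by (a), (b) and (\ref{eq:resid}).

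For the third, write $I(\T;\U)=h(\U)-h(\U|\T)$. Given $\T$, the vector $\U$ observes $\A$ at SNR $\gamma_2=1/\mu-1/b$. So $h(\U|\T)$ is $nd(\gamma_2)$ below its Gaussian value. To bound $h(\U)$, apply (\ref{eq:epi}) to the two bracketed summands of $\U$, with
\[
\lambda=\frac{\mu^2/b+\sigma^2}{a+\mu}\leq\frac\mu a\leq4\eta.
\]
This $\lambda$ gives equality in the Gaussian model. Hence $h(\U)$ falls below its Gaussian value by at most
\[
n(1-\lambda)\,d_A\Big(\frac1{\sigma^2}\Big)+n\lambda\,d_B\Big(\frac{\mu^2}{b^2\sigma^2}\Big).
\]
Both arguments are at most $1/\sigma^2\leq\eta/(2(1-4\eta))\leq g$. Collecting the terms,
\begin{multline}
R_2\leq r_2+d_A(g)+4\eta\,d_B(g)\\
+d(\gamma_1)-d(\gamma_2)+o(1).\label{eq:C}
\end{multline}

\textit{Step 4}: Add (\ref{eq:A}), $4\eta$ times (\ref{eq:B}), and $1-4\eta$ times (\ref{eq:C}). The coefficients of $d_A(g)$ and $d_B(g)$ are $-4\eta$ and $-16\eta^2$, so these terms can be dropped. This leaves
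\begin{equation}
R_1+R_2\leq r_1+r_2+2d(\gamma_1)-(1-4\eta)d(\gamma_2)+o(1).\label{eq:fin}
\end{equation}
We have $q\gamma_2\geq1/(4\eta)-1$. So $\gamma_2>\gamma_1$ and $\rho(\gamma_2)\geq1-4\eta$, where $\rho(\gamma)=\gamma q/(1+\gamma q)$. Therefore
\[
2\rho(\gamma_1)=\frac{1-16\eta}{1-8\eta}\leq1-8\eta\leq(1-4\eta)\rho(\gamma_2).
\]
Because $d/\rho$ is nonnegative and nondecreasing, it follows that $2d(\gamma_1)\leq(1-4\eta)d(\gamma_2)$. Letting $n\to\infty$ in (\ref{eq:fin}) gives $R_1+R_2\leq r_1+r_2$.
\end{IEEEproof}

\begin{rem}
We can now say how far (\ref{eq:GB}) is from optimal. Let $P_1=P_2=S$.

For $\beta=S/(1+S)$, the pair (\ref{eq:GB}) equals $(r_1,r_2)$, and (\ref{eq:cond}) holds for $S\geq3600$. In that range the pair achieves the sum capacity for its coefficient exactly.

Next, let $S\to\infty$ with $z=(1-\beta)^2S>0$ fixed. The sum rate in (\ref{eq:GB}) is $\log S-\log(1+z)+o(1)$, whereas Theorem~\ref{thm:gap} gives
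\[
C_\beta=\log S+o(1)-\begin{cases}\log(1+z/2),&z\leq2,\\[0.5ex] \frac12\log(2z),&z\geq2.\end{cases}
\]

For fixed $\beta\in(0,1)$, the difference between $C_\beta$ and the sum rate in (\ref{eq:GB}) grows like $\frac12\log S$.
\end{rem}

As a numerical example, Table~\ref{tab} compares the bounds for $\beta=0.9$ at 30~dB. The outer bound is more than two bits below the sum of the single-user bounds, and it is within $0.02$ bit of the two-layer scheme.

\begin{table}[t]
\centering
\caption{Sum rates in bits for $\beta=0.9$ and $P_1=P_2=1000$.}\label{tab}
\begin{tabular}{lc}
\hline
Decoding both messages & 5.48\\
Rates (\ref{eq:GB}) of \cite{GB} & 6.38\\
Rates (\ref{eq:r}) of \cite{ZG} at full power & 7.25\\
Two layers (Remark~\ref{rem:closed}) & 7.79\\
Outer bound (Theorem~\ref{thm:out}) & 7.81\\
Sum of the single-user bounds & 9.97\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

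We bounded the rates at which a prescribed real combination of codewords can be recovered over the two-user Gaussian MAC. No code beats joint decoding unless the coefficient lies strictly between $\frac12$ and $2$. Inside that interval, a lattice layer and a Gaussian layer achieve the sum capacity up to a gap that vanishes as both SNRs grow. Under condition (\ref{eq:cond}), the lattice layer alone achieves it exactly. For $\frac12<\beta\leq1$, we have not determined the exact sum capacity when (\ref{eq:cond}) fails, nor the boundary of the region near the axes.

\end{document}
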